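\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\lk}{\mathrm{lk}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cM}{\mathcal{M}}

\title{An entropically secure cipher with a finite key for infinite messages generated by positive Markov chains with unknown statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic security, introduced by Russell and Wang and developed by Dodis and Smith, protects all functions of a message against an adversary of unlimited power. In 2022, Ryabko constructed an entropically secure cipher for $n$ letters of a Markov chain with unknown statistics. Its key grows logarithmically in $n$ and exponentially in the memory of the chain.

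We show that one key of at most $2\log(1/\epsilon)+5$ bits protects, with leakage $\epsilon$, the whole infinite output of a Markov chain with a known bound on its memory and unknown positive transition probabilities. The cipher is causal and has a fixed rate. The receiver learns the $t$-th letter exactly by time $O(t\log^3t)$. At a large time $n$, his copy of the first $n$ letters contains on average $O(\sqrt n/\epsilon)$ errors, with a constant that depends on the chain. For small $\epsilon$ and almost every chain, no finite key improves this order. The cipher does not hide the transition probabilities themselves, and we show that no lossless cipher with a finite key does.
\end{abstract}

\section{Introduction}

Shannon \cite{sh} proved that perfect secrecy costs as many key bits as the message has entropy. Russell and Wang \cite{rw} found that a much shorter key is enough if the adversary only has to be prevented from predicting functions of a random message. This notion, entropic security, was developed by Dodis and Smith \cite{ds} and by Li and El Gamal \cite{le}. If the distribution of the message is known, $2\log(1/\epsilon)+O(1)$ key bits give leakage $\epsilon$ at any message length \cite{r21}; see also \cite{ltz} for repeated use of a key. (Here $\log=\log_2$.)

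Unknown statistics were treated by Ryabko \cite{r22}. For $n$ letters of a Markov chain with memory $m$ over an alphabet $\Lambda$, his cipher uses
\begin{equation}\label{old}
|\Lambda|^m(|\Lambda|-1)\log n+2\log(1/\epsilon)+5
\end{equation}
key bits. The first term is the redundancy of a universal code. In \cite{r23} it is replaced by the optimal worst-case redundancy, which for Markov chains is still proportional to $|\Lambda|^m\log n$. With these ciphers every key is eventually used up. We ask whether a fixed key can serve forever when the statistics are unknown, and what has to be paid for this.

Suppose that Alice observes a message $M=x_1x_2\ldots$ over $\Lambda=\{0,\dots,|\Lambda|-1\}$, $|\Lambda|\ge2$, one letter per time step. She shares with Bob a uniformly distributed key $K\in\{0,1\}^k$ and has private random numbers $R$. The variables $M,K,R$ are independent, and all functions below are measurable.

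\begin{definition}
In a stream cipher of rate $r$, at time $n$ Alice sends a symbol $C_n\in\{0,1\}^r$, which is a function of $x_1\ldots x_n$, $K$ and $R$. Bob computes from $C_1\ldots C_n$ and $K$ his current copy $\hat x^{(n)}_1\ldots\hat x^{(n)}_n$. We denote by $e_n$ the number of $t\le n$ with $\hat x^{(n)}_t\ne x_t$. The cipher is lossless for a source $\mu$ if, almost surely, for every $t$ we have $\hat x^{(n)}_t=x_t$ for all large $n$.
\end{definition}

The adversary Eve sees the entire ciphertext $C=C_1C_2\ldots$ We apply the definition of security of \cite{rw,ds,r22} to the entire message.

\begin{definition}
A cipher is $\epsilon$-entropically secure for $\mu$ if, when $M$ obeys $\mu$, for every adversary $A$ there is a random variable $\hat A$, independent of $M$, such that for all $f:\Lambda^\infty\to\{0,1\}^*$
$$|\Pr\{A(C)=f(M)\}-\Pr\{\hat A=f(M)\}|\le\epsilon .$$
It is $\epsilon$-entropically secure (or lossless) for a family of sources if it is so for each member.
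\end{definition}

As in \cite{r22,r23}, $A$ and $\hat A$ may depend on $\mu$, while the cipher may not. Let $\cM_m$ be the family of stationary Markov chains over $\Lambda$ with memory at most $m$ whose transition probabilities are all positive. No lower bound on these probabilities, and no bound on the mixing time, is assumed to be known.

Our main result (Theorem~\ref{main}) is a lossless $\epsilon$-entropically secure stream cipher for $\cM_m$ whose key length is at most (\ref{old}) \emph{with the first term deleted}. So the key depends neither on the time, nor on the alphabet, nor on the memory. The price is that Bob's current copy contains errors, each of which is corrected later. For each chain their expected number at time $n$ is $O(\sqrt n/\epsilon)$ as $n\to\infty$. Theorem~\ref{lower} shows that this is the right price: for $\epsilon\le1/500$, any cipher with any finite key makes order $\sqrt n/\epsilon$ errors on average at infinitely many times $n$, for almost every chain. It also shows that our key is within 10 bits of the shortest possible.

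The result has three limitations. First, the corrections use later letters, so if the source stops, the errors present at that moment remain. Second, the error bound is informative only for $n$ large compared with $1/\epsilon^2$. Third, unlike the block cipher of \cite{r22}, our cipher reveals $\mu$ in the limit. Theorem~\ref{imposs} shows that a finite key cannot hide $\mu$, and that neither the bound on the memory nor, for $|\Lambda|\ge3$, positivity can simply be dropped. On the other hand, if no bound on the errors or the delay is required, the same key serves any stationary family whose word frequencies converge uniformly (Theorem~\ref{general}).

Like \cite{r22}, we start from Fitingof's code \cite{fi}, which describes a word by its type and by its index among the words of that type. The index is uniform whatever the statistics are; a splitting of this kind was already used for an ideal cipher in \cite{r00}. Only the type consumes key. We send a coarse form of the index at once, publish a noisy type, and postpone the rest until later letters have made the statistics known accurately enough. Several tools are borrowed: sequential ranks from conformal prediction \cite{vgs}, homophonic coding \cite{gu}, expanders as ciphers \cite{ds,le}, noisy counts from differential privacy \cite{dmns}, and random rounding from reproducible learning \cite{ilps}.

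\section{Preliminaries}

\subsection{Leakage and Markov chains}

We write $SD$ for the statistical (total variation) distance and $\|\cdot\|$ for the $\ell_1$ norm. The following facts are consequences of the triangle inequality.
\begin{itemize}
\item[(S1)] Let two laws of a pair $(Z,X)$ be at distance $\beta$. If $Z$ is drawn from the first, and then $X$ from its conditional law under the second, the result is within $2\beta$ of the first law.
\item[(S2)] Suppose that for each $i\ge1$, redrawing $Z_i$ from a kernel $Q_i(\cdot|Z_0,\dots,Z_{i-1})$ changes the law of $(Z_0,\dots,Z_i)$ by at most $\beta_i$. Then the law of $(Z_0,Z_1,\dots)$ is within $\sum\beta_i$ of the law generated from $Z_0$ by these kernels.
\item[(S3)] For nonzero vectors $h,h'$ we have $\bigl\|\,h/\|h\|-h'/\|h'\|\,\bigr\|\le2\|h-h'\|/\|h'\|$.
\end{itemize}
It is convenient to measure leakage by
$$\lk(M;C)=\sup\{|\Cov(F(M),G(C))|:\ |F|\le1,\ |G|\le1\}.$$
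Changing the joint law by $\beta$ in $SD$ changes each such covariance by at most $6\beta$.

\begin{lemma}\label{lk}
If $\lk(M;C)\le\epsilon$, the cipher is $\epsilon$-entropically secure. If it is $\epsilon$-entropically secure, then $\lk(M;C)\le4\epsilon$.
\end{lemma}

For $\mu\in\cM_m$, $s\in\Lambda^m$ and $a\in\Lambda$, let
$$p(a|s)=\mu(sa)/\mu(s),\qquad q(a|s)=\mu(as)/\mu(s)$$
be the forward and backward transition probabilities. Put $\delta_\mu=\min_{a,s} p(a|s)$ and $d=|\Lambda|^{m+1}$, and note that $\mu(s)\ge\delta_\mu^m$. Since $\cM_0\subset\cM_1$, we assume $m\ge1$ until Section~4.

\begin{lemma}\label{mix}
Let $\mu\in\cM_m$, $0<\delta\le\delta_\mu$ and $\kappa=2m\delta^{-m}$.

(a) Given $x_1\ldots x_t$, $t\ge m$, the law of $x_{t+g+1}x_{t+g+2}\ldots$ is within $(1-\delta^m)^{\lfloor g/m\rfloor}$ of $\mu$. For $g=0$ its density with respect to $\mu$ is at most $\delta^{-m}$.

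(b) Let $N(w)$ be the number of occurrences of $w\in\Lambda^{m+1}$ in $x_1\ldots x_{n+m}$, and let $Z=|N(w)-n\mu(w)|/(\kappa\sqrt n)$. Then $\E Z\le1$ and $\Pr\{Z>z\}\le2e^{-z^2/2}$.
\end{lemma}

These two lemmas are standard and are proved in the Appendix.

\subsection{Universal coding letter by letter}

We need a form of Fitingof's index that can be computed while the word is being read. It is a variant of the randomised ranks used for on-line compression models in \cite{vgs}.

Consider a word $x_1\ldots x_{n+m}$. Call $s_u=x_{u+1}\ldots x_{u+m}$, $0\le u\le n$, the \emph{context} of position $u$. A position $u\ge1$ is \emph{new} if $s_u\notin\{s_0,\dots,s_{u-1}\}$, and \emph{old} otherwise. The \emph{type} $T_u$ consists of $s_0$, the set of words $x_vs_v$ at new positions $v\le u$, and the multiset of words $x_vs_v$ at old positions $v\le u$. It determines the counts of all $(m+1)$-letter words in $x_1\ldots x_{u+m}$, and hence $s_u$. It also tells whether $u$ is old, since this happens exactly when some old position $v\le u$ has context $s_u$.

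We use the following form of the BEST theorem \cite{best}; a proof is recalled in the Appendix.
\begin{itemize}
\item[(B)] For each context $s$, list in order of time the letters $x_v$ at the old positions $v\le u$ with $s_v=s$. This gives a bijection between the words of a given type $T_u$ and all ways of ordering these multisets of letters.
\end{itemize}

A distribution $\pi$ on $\Lambda$ divides $[0,1)$ into consecutive intervals of lengths $\pi(0),\pi(1),\dots$ Let $\Phi(z,\pi)$ be the letter whose interval contains $z$. For an old position $u$, let $q_u$ be the empirical distribution of $x_v$ over the old positions $v\le u$ with $s_v=s_u$. The \emph{rank} $V_u$ is drawn uniformly from the interval $\{z:\Phi(z,q_u)=x_u\}$. For a new position, $V_u$ is drawn uniformly from $[0,1)$. Thus $V_u$ can be generated as soon as $x_{u+m}$ has been read.

\begin{lemma}\label{rank}
Let the word be generated by a Markov chain of memory $m$ with any initial distribution. Then for every $u$ the ranks $V_1,\dots,V_u$ are independent, uniform on $[0,1)$, and jointly independent of $T_u$. The pair $(T_u,V_u)$ determines $x_u$.
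\end{lemma}

\begin{proof}
Words of the same type are equiprobable. If $u$ is old, then by (B) the letter $x_u$ has law $q_u$ given $T_u$. Hence $V_u$ is uniform given $T_u$, and $x_u=\Phi(V_u,q_u)$. If $u$ is new, $V_u$ is uniform by definition and $x_u$ is recorded in $T_u$.

The law of $x_{u+m}$ given the past depends only on $s_{u-1}$. The type $T_u$ and the interval from which $V_u$ is drawn are functions of $(T_{u-1},x_{u+m})$. So, given $T_{u-1}$, the pair $(T_u,V_u)$ is independent of $(V_1,\dots,V_{u-1})$. By induction the latter vector is uniform given $T_{u-1}$. It is therefore uniform given $(T_u,V_u)$.
\end{proof}

\subsection{An entropically secure cipher for infinite uniform sequences}

We need an expander that acts causally on infinite sequences. The next construction is modelled on that of Margulis \cite{mar}.

Read a binary sequence $U$ as pairs $(u_t,v_t)$, $t\ge1$, of elements of $\mathbb F=GF(2^k)$, and regard $K$ as an element of $\mathbb F$. Choose the pairs with $-3\le t\le0$ at random, and put
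\begin{equation}\label{feistel}
v'_t=v_t+Ku_{t-1},\qquad u'_t=u_t+Kv'_{t-1}.
\end{equation}
Let $\Gamma(U,K)$ be the sequence $(u'_t,v'_t)$, $t\ge-1$, written in binary. Its first $i$ bits do not depend on the bits of $U$ after the $i$-th. Solving (\ref{feistel}), a holder of $K$ finds the first $i$ bits of $U$ from the first $i+6k$ bits of $\Gamma(U,K)$.

\begin{lemma}\label{exp}
If $U$ is a sequence of independent uniform bits, independent of $K$, and $|G|\le1$, then the variance of $\E[G(\Gamma(U,K))\,|\,U]$ is at most $2^{3-k}$.
\end{lemma}

\begin{proof}
For $K=a$, formulas (\ref{feistel}) define an automorphism $g_a$ of the compact group $(\mathbb F^2)^{\mathbb Z}$. Averaging over the pairs with $t\le0$ does not increase the variance. So it suffices to show that the operator $G\mapsto2^{-k}\sum_aG\circ g_a$ has norm at most $2^{(3-k)/2}$ on the functions of mean zero in $L_2$.

These functions have an orthonormal basis of characters $(-1)^{\mathrm{Tr}\sum_t(\alpha_tu_t+\beta_tv_t)}$. They are indexed by the nonzero pairs $\xi=(\alpha,\beta)$ of Laurent polynomials $\alpha=\sum\alpha_tz^{-t}$, $\beta=\sum\beta_tz^{-t}$. Composition with $g_a$ maps $\xi$ to $h_a\xi=(\alpha',\beta')$, where
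$$\beta'=\beta+az\alpha,\qquad\alpha'=\alpha+az\beta'.$$
Let $D=\deg\xi=\max(\deg\alpha,\deg\beta)$ and $a\ne0$. If $\deg\alpha=D$, then $\deg\beta'=D+1$. If $\deg\alpha<D$, then $\deg\beta'=D$ for all but at most one $a$, and in that case $\deg\alpha'=D+1$. Thus $\deg h_a\xi>\deg\xi$ for all but at most two $a\in\mathbb F$. The same holds for $h_a^{-1}$, which has the same form with the coordinates exchanged.

Take two unit vectors $\varphi,\psi$ in $\ell_2$ and split the sum $\sum_{a,\xi}|\varphi(\xi)\psi(h_a\xi)|$ in two. Among the terms with $\deg h_a\xi\le\deg\xi$, each argument of $\varphi$ occurs at most twice, and each argument of $\psi$ at most $2^k$ times. Among the other terms the roles are reversed. By the Cauchy--Schwarz inequality each part is at most $\sqrt{2\cdot2^k}$. Division by $2^k$ gives the claim.
\end{proof}

\section{The cipher}

\subsection{Randomised codes}

Let $Q$ be a distribution on words $y_1<\dots<y_S$, ordered lexicographically, and let $2^b\ge S$. Put $b_i=i+\lfloor(2^b-S)\sum_{l\le i}Q(y_l)\rfloor$. To \emph{encode $y_i$ according to $Q$} means to choose a uniformly random integer from the cell $[b_{i-1},b_i)$ and write it with $b$ bits. This is a homophonic code \cite{gu}.

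The cells are nonempty and partition the integers $0,\dots,2^b-1$, so decoding is always correct. The $i$-th cell has at least $(2^b-S)Q(y_i)$ elements. Hence decoding $b$ uniform bits gives a law within $S2^{-b}$ of $Q$. In this section, words of length $l$ are encoded with $b=\lambda l$ bits, where $\lambda=\lceil\log|\Lambda|\rceil+1$. The distance is then at most $2^{-l}$.

\subsection{Description of the cipher}

We first describe a cipher $cipher_\delta$, intended for chains with $\delta_\mu\ge\delta$, and then explain how Alice chooses $\delta$. The message is sent twice: at once as a \emph{draft} with a few errors, and later as a \emph{fair copy}.

\medskip
{\bf Parameters:} $\Lambda$, $m$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. Put
$$k=\lceil2\log(1/\epsilon)\rceil+4,\qquad\eta=\epsilon^2/1000,\qquad\kappa=2m\delta^{-m},\qquad\sigma=\lceil c_0\kappa/\epsilon\rceil,$$
$$g_j=m\lceil\delta^{-m}(j+\log(1/\eta))\rceil,\qquad
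\ell(j)=j+\lceil\tfrac32\log j\rceil+\lceil\log(36d\sigma\delta^{-m-1}/\eta)\rceil .$$
The constant $c_0\ge1$ depends only on $d$ and is fixed in the proof. Let $j_0\ge1$ be the least integer such that $g_j+m\le2^j$ and $2jd\le2^j$ for all $j\ge j_0$. For fixed $\Lambda,m,\epsilon$, the number $2^{j_0}$ is bounded by a polynomial in $1/\delta$.

{\bf Input:} the message, cut into consecutive \emph{segments} $X_{j_0},X_{j_0+1},\dots$ The segment $X_j$ consists of a gap of $g_j$ letters followed by a \emph{block} $B_j$ of $4^j+m$ letters.

{\bf 1st step (hints):} For each $w\in\Lambda^{m+1}$, count the occurrences of $w$ in $B_j$. Add an independent random integer that equals $i$ with probability proportional to $(1+1/(\sigma2^j))^{-|i|}$. Move the result to the nearest point of $[1,4^j]$ and call it $H_j(w)$. Define
$$\hat p_j(a|s)=\frac{H_j(sa)}{\sum_{a'}H_j(sa')},\qquad\hat q_j(a|s)=\frac{H_j(as)}{\sum_{a'}H_j(a's)},$$
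and let $\hat q_{j_0-1}(\cdot|s)$ be uniform. Let $\hat\mu_j$ be the chain with transition probabilities $\hat p_j$ that starts with $s$ with probability proportional to $\sum_aH_j(sa)$.

{\bf 2nd step (drafts):} Generate the ranks $V_1,\dots,V_{4^j}$ of the word $B_j$. Cut these positions into $2^j$ \emph{pieces} of length $2^j$. When the ranks of a piece are ready, compute from right to left
$$y_u=\Phi\bigl(V_u,\hat q_{j-1}(\cdot|y_{u+1}\ldots y_{u+m})\bigr),$$
where letters beyond the piece are read as $0$. Encode the resulting word according to the law
\begin{equation}\label{Q}
Q_j(y)=\prod_u\hat q_{j-1}(y_u|y_{u+1}\ldots y_{u+m}).
\end{equation}
The words obtained from all pieces of $B_j$ form the draft $Y_j$.

{\bf 3rd step (fair copies):} When $H_{\ell(j)}$ is ready, encode $X_j$ according to the following law $Q_j^*$. It is the conditional law of $X_j$ given the earlier segments, $\hat q_{j-1}$, $Y_j$ and $H_j$, calculated as if the source were $\hat\mu_{\ell(j)}$. (Every value of $(Y_j,H_j)$ has positive probability, by Lemma~\ref{rank}.)

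{\bf 4th step (scheduling):} Write the results on three tracks. The first has $\lambda$ bits per time step. The code of a piece of $B_j$ occupies the $2^j$ steps after it is ready. The other two tracks have one bit per step. On the second, the fair copy of $X_j$ is written from the beginning of segment $\ell(j)+1$. On the third, the $2jd$ bits of $H_j$ are written from the beginning of segment $j+1$. These slots are fixed in advance and do not overlap. Free places are filled with random bits on the first two tracks, and with zeros on the third.

{\bf Output:} the third track in the clear, together with $\Gamma(U,K)$, where $U$ is the content of the first two tracks in order of time. The rate is $\lambda+2$.

\medskip
To decrypt, Bob recovers $U$ with a delay of at most $6k$ steps. He finds $Q_j$ from the hints and decodes the drafts. He finds $Q_j^*$ from the hints, the drafts and the earlier fair copies, and decodes $X_j$. For each position he outputs the letter of the fair copy if it has arrived, otherwise the letter of the draft if it has arrived, and otherwise $0$.

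\medskip
{\bf Choice of $\delta$.} Let $\omega$ be a large integer that depends only on $\Lambda,m,\epsilon$, and put $t_i=\omega^22^{(m+1)i}$. Let $\nu$ be the first time by which every word of $\Lambda^{m+1}$ has occurred $\omega$ times. For $w=sa$, let $n_w$ be the number of occurrences of $s$ up to and including the $\omega$-th one that is followed by $a$. At time $\nu$ Alice draws $\zeta$ uniformly from $(0,1)$ and finds the least integer $I$ with
$$I\ge\log(\max_wn_w/\omega)+\zeta,\qquad t_I\ge\nu .$$
She sends zero symbols before time $t_I$ and a nonzero symbol at time $t_I$, which announces $I$. She then applies $cipher_\delta$ with $\delta=2^{-I}$ to the whole message, $t_I$ steps late. Denote the resulting cipher by $cipher_\infty$.

\begin{theorem}\label{main}
Let $m\ge1$ and $0<\epsilon<1$. The stream cipher $cipher_\infty$ has rate $\lceil\log|\Lambda|\rceil+3$ and a key of $\lceil2\log(1/\epsilon)\rceil+4$ bits. For every $\mu\in\cM_m$ the following hold.

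(i) The cipher is $\epsilon$-entropically secure.

(ii) There is an almost surely finite $\tau$, which Bob learns from the ciphertext, such that $\hat x_t^{(n)}=x_t$ whenever $n\ge\tau\,t\log^3(2t)$. In particular, the cipher is lossless.

(iii) $\E e_n\le c_1\sqrt n/\epsilon+c_1'$ for all $n$, where $c_1$ depends only on $\Lambda,m,\mu$, and $c_1'$ depends also on $\epsilon$.
\end{theorem}

\begin{proof}
In parts 1--3 we consider $cipher_\delta$ with $\delta\le\delta_\mu$ and prove that $\lk(M;C)\le0.8\epsilon$. Write $H=(H_j)_j$ and $Y=(Y_j)_j$. By Lemma~\ref{mix}(a) and the choice of $g_j$,
\begin{equation}\label{gap}
\text{the joint law of $(X_i)_{i<j}$ and $(B_i)_{i\ge j}$ is within $\eta2^{-j}$ of the product law.}
\end{equation}

\emph{1. The hints leak little.} Let $N(w)$ be the counts in $B_j$, and put
$$Z=\sum_w|N(w)-4^j\mu(w)|/(\kappa2^j),\qquad\vartheta=\epsilon/c_0\le1 .$$
Let $P(h|B_j)$ be the probability that the vector of noisy counts, before truncation, equals $h$. Let $\varphi(h)$ be the same expression with each $N(w)$ replaced by $4^j\mu(w)$. Then $e^{-\vartheta Z}\le P(h|B_j)/\varphi(h)\le e^{\vartheta Z}$. Averaging and using $\E e^{-\vartheta Z}\ge1/\E e^{\vartheta Z}$, we get
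\begin{equation}\label{ratio}
\left|\frac{P(h|B_j)}{P(h)}-1\right|\le e^{\vartheta Z}\,\E e^{\vartheta Z}-1 .
\end{equation}
By convexity $e^{\vartheta Z}\le1+\vartheta e^Z$, and by Lemma~\ref{mix}(b) the mean of $e^{2Z}$ is bounded in terms of $d$ alone. So we can choose $c_0$ such that the right side of (\ref{ratio}) has $L_2$ norm at most $\epsilon/20$. By the Cauchy--Schwarz inequality, the maximal correlation of $B_j$ and $H_j$ is then at most $\epsilon/20$. (This is the supremum of the correlation coefficients of a function of $B_j$ and a function of $H_j$.)

Witsenhausen's theorem \cite{wit} states that for independent pairs, the maximal correlation between the vector of first components and the vector of second components is the largest of the individual maximal correlations. It extends to countably many pairs by martingale convergence. By (\ref{gap}) the blocks are within $\eta$ of being independent, and $H$ depends on $M$ only through the blocks. Hence
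\begin{equation}\label{hint}
\lk(M;H)\le\epsilon/20+6\eta .
\end{equation}

\emph{2. The sequence $U$ is almost uniform given the hints.} Consider an ideal experiment in which $H$ has its true law, $U$ is uniform and independent of $H$, and $Y$ and $M$ are obtained by Bob's decoding. We claim that the real and ideal laws of $(H,U)$ are within $6\eta$. In both experiments, given $(H,Y,M)$, the codewords are independent and uniform in their cells, and the filling bits are uniform. So it suffices to compare the laws of $(H,Y,M)$. We apply (S2) to the sequence $H,Y,X_{j_0},X_{j_0+1},\dots$

Given the gaps and the final types of the blocks, the blocks are independent and uniform among the words of their types. The hints depend only on these types and on independent noise. So by Lemma~\ref{rank} the ranks of all blocks are independent, uniform and independent of $H$. Therefore, given $H$, the pieces of the drafts are independent and have \emph{exactly} the laws (\ref{Q}).

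For the fair copies we need the accuracy of the hints. Let $\Delta_j=\sum_w|4^{-j}H_j(w)-\mu(w)|$. The noise has mean absolute value at most $2\sigma2^j$, and truncation adds at most $1$ to the error of a count. By Lemma~\ref{mix}(b) and (S3), for any $\delta$ and all $s$,
\begin{gather}
\E\Delta_j\le d\,(2m\delta_\mu^{-m}+2\sigma+1)\,2^{-j},\label{acc}\\
\|\hat p_j(\cdot|s)-p(\cdot|s)\|\le2\delta_\mu^{-m}\Delta_j,\qquad
\|\hat q_j(\cdot|s)-q(\cdot|s)\|\le2\delta_\mu^{-m}\Delta_j .\label{rows}
\end{gather}
The initial law of $\hat\mu_j$ is within $\Delta_j$ of that of $\mu$. Since now $\delta\le\delta_\mu$, (\ref{acc}) gives $\E\Delta_j\le4d\sigma2^{-j}$.

Write $\ell=\ell(j)$. The Kullback--Leibler divergence of $\hat p_\ell(\cdot|s)$ from $p(\cdot|s)$ is at most $\|\hat p_\ell(\cdot|s)-p(\cdot|s)\|^2/\delta$ nats, and $X_j$ has at most $2\cdot4^j$ letters. By the chain rule and Pinsker's inequality, for any value of the earlier segments, the conditional laws of $X_j$ under $\mu$ and $\hat\mu_\ell$ are within
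$$\beta_j=3\delta^{-m-1}2^j\Delta_{\ell}.$$
For $j=j_0$ this includes the distance between the initial laws. The choice of $\ell(j)$ gives $\E\beta_j\le\eta j^{-3/2}/3$, so $\sum_j\E\beta_j\le\eta$.

Fix $j$, and suppose for the moment that $(B_i)_{i>j}$ is independent of $(X_i)_{i\le j}$, both having their true laws. Condition on $(X_i,Y_i,H_i)_{i<j}$ and $(H_i)_{i>j}$. This fixes $\hat\mu_\ell$. The segment $X_j$ still has its conditional law under $\mu$ given the earlier segments, and $(Y_j,H_j)$ is obtained from it through a fixed channel. By (S1), redrawing $X_j$ from $Q_j^*$ changes the law of $(X_j,Y_j,H_j)$ by at most $2\beta_j$. Given $(H_i)_{i\ge j}$, the later drafts are independent of the other variables mentioned, so including them does not increase the distance.

By (\ref{gap}), removing the assumption of independence costs at most $2\eta2^{-j-1}$. Thus in the real experiment, redrawing $X_j$ from $Q_j^*$ changes the law of $(H,Y,(X_i)_{i\le j})$ by at most $2\E\beta_j+\eta2^{-j}$.

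Finally, the ideal experiment uses the laws of Section~3.1 in place of $Q_j$ and $Q_j^*$. For segment $j$ this costs at most $2^j2^{-2^j}+2^{-4^j}\le2\eta2^{-j}$, because $2^j\ge g_j\ge2j+\log(1/\eta)$. Summing over $j$ proves the claim.

\emph{3. Security of $cipher_\delta$.} Let $|F|,|G|\le1$. Put $G_1(h,u)=\E\,G(h,\Gamma(u,K))$, and let $G_0(h)$ be the mean of $G_1(h,u)$ over uniform $u$. By Lemma~\ref{exp}, the mean of $(G_1-G_0)^2$ in the ideal experiment is at most $2^{3-k}\le\epsilon^2/2$. By part 2, in the real experiment it is at most $\epsilon^2/2+24\eta$. The key and the random numbers of $\Gamma$ are independent of $(M,H,U)$. Therefore, by (\ref{hint}),
\begin{align*}
|\Cov(F(M),G(C))|&\le|\Cov(F(M),G_0(H))|+|\Cov(F(M),G_1(H,U)-G_0(H))|\\
&\le\epsilon/20+6\eta+\sqrt{\epsilon^2/2+24\eta}\le0.8\epsilon .
\end{align*}

\emph{4. The drafts have few errors.} Now let $\delta$ be arbitrary. From here on, $c$ denotes constants that depend only on $\Lambda,m,\mu$. Let $D_j$ be the number of positions at which $Y_j$ differs from $B_j$. We show that
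\begin{equation}\label{draft}
\E D_j\le c\,\sigma2^j\qquad(j>j_0).
\end{equation}
Number the letters of $B_j$ from $1$. Write $\hat q=\hat q_{j-1}$ and $\theta=\frac12\min_sq(0|s)$. By (\ref{acc}), (\ref{rows}) and Markov's inequality, the event that $\hat q(0|s)<\theta$ for some $s$ has probability at most $c\sigma2^{-j}$. It contributes at most $c\sigma2^j$ to $\E D_j$. Outside this event, $\Phi(z,\hat q(\cdot|s))=0$ for all $z<\theta$ and all $s$.

Call a position $v$ \emph{bad} if it is the last in its piece or if $x_v\ne\Phi(V_v,\hat q(\cdot|s_v))$. Suppose $y_u\ne x_u$, and let $v\ge u$ be the nearest bad position. Then $V_u,\dots,V_{v-1}$ contain no $m$ consecutive values below $\theta$. Indeed, at such $m$ positions both $x$ and $y$ would equal $0$, and they would continue to agree down to position $u$.

Let $L_v$ be the number of $u\le v$ for which $V_u,\dots,V_{v-1}$ contain no such run. We have shown that $D_j\le\sum_{v\text{ bad}}L_v$ outside the exceptional event. Condition on everything before $B_j$, including $\hat q$. Whether $v$ is bad is determined by $(T_v,V_v)$. By Lemma~\ref{rank}, the earlier ranks are uniform and independent of this pair. Grouping them in runs of $m$, we see that $L_v$ has conditional mean at most $m\theta^{-m}$. It remains to bound the expected number of bad positions.

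There are $2^j$ pieces and at most $|\Lambda|^m$ new positions. At any other position $x_v=\Phi(V_v,q_v)$, and $V_v$ is uniform given $T_v$ and $\hat q$. So the conditional probability that $v$ is bad is at most $|\Lambda|\,\|q_v-\hat q(\cdot|s_v)\|$. At most one position with a given context is new. By Lemma~\ref{mix}(b) and (S3), the expectation of $\|q_v-q(\cdot|s_v)\|$ over the event that $v$ is old is therefore at most $c/\sqrt v$. Together with (\ref{acc}) and (\ref{rows}), this bounds the expected number of bad positions by
$$2^j+|\Lambda|^m+c\sum_{v\le4^j}(v^{-1/2}+\sigma2^{-j})\le c\,\sigma2^j,$$
which proves (\ref{draft}).

\emph{5. Proof of (i).} Let $I^*=\lceil\log(1/\delta_\mu)+\zeta\rceil$. This variable is independent of $M$, and $2^{-I^*}\le\delta_\mu$. If Alice could use $I^*$ instead of $I$, part 3 would give $\lk(M;C)\le0.8\epsilon$.

By the strong Markov property, $n_{sa}$ is a sum of $\omega$ independent geometric variables with mean $1/p(a|s)$. By Chebyshev's inequality, for $0<z<1$ we have $|\delta_\mu\max_wn_w/\omega-1|\le z$ except with probability $d/(\omega z^2)$. Next, wait for the words of $\Lambda^{m+1}$ one after another in disjoint groups of $m+1$ letters. This shows that $\nu/(m+1)$ is stochastically dominated by a sum of $d\omega$ geometric variables with mean $\delta_\mu^{-m-1}$. As $t_{I^*}\ge\omega^2\delta_\mu^{-m-1}$, we obtain
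$$\Pr\{I\ne I^*\}\le\frac d{\omega z^2}+\log\frac1{1-z}+\frac{(m+1)d}\omega .$$
The middle term bounds the probability that the rounding with shift $\zeta$ separates the two logarithms. The right side does not depend on $\mu$. Choose $z$ and then $\omega$ so that it is at most $\epsilon/30$. Then $\lk(M;C)\le0.8\epsilon+6\epsilon/30=\epsilon$ for $cipher_\infty$, and Lemma~\ref{lk} applies.

\emph{6. Proof of (ii) and (iii).} Bob has the fair copy of $X_j$ at most $t_I+6k$ steps after the end of segment $\ell(j)+1$. This time is $O(j^34^j)$, with a constant determined by $I$ and the parameters. If $x_t$ lies in $X_j$ and $j>j_0$, then $t\ge4^{j-1}$. This gives (ii).

The event $I=i$ depends only on $\zeta$ and $x_1\ldots x_{t_i}$. Call $j$ \emph{late} if $j>j_0$ and $X_{j-1}$ begins after letter $t_i$. The other segments have total length $O(t_i+4^{j_0})$. The variable $D_j$ is a function of $B_{j-1}$, $B_j$ and fresh random numbers. So for late $j$, Lemma~\ref{mix}(a) shows that conditioning on $I=i$ multiplies the bound (\ref{draft}) by at most $\delta_\mu^{-m}$.

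A late segment that has begun by time $n$ satisfies $2^j\le2\sqrt n$. At most $2^j$ of its letters are not covered by the draft. Each letter of the draft reaches Bob within $t_i+2^{j+1}+m+6k$ steps. Summing over $j$ and using $\sigma\le c\,2^{mi}/\epsilon$, we get
$$\E[e_n\,|\,I=i]\le c\,2^{mi}\sqrt n/\epsilon+c\,(t_i+4^{j_0}+k).$$
For fixed $\epsilon$ the last term is bounded by a polynomial in $2^i$. Since $n_w\le\nu$ and $\nu\ge\omega$, we have $2^I\le4\nu/\omega$. By the domination in part 5 and Minkowski's inequality, each moment of $\nu/\omega$ is bounded independently of $\omega$. Averaging over $I$ gives (iii).
\end{proof}

We add a remark on complexity. For fixed $\Lambda,m,\epsilon,\delta$, the first $n$ steps of $cipher_\delta$ take expected time polynomial in $n$. The ranks are only compared with rational thresholds, so they can be sampled digit by digit. The codes of Section~3.1 require the total probability of the words with a given prefix, which for $Q_j$ is a product of matrices. For $Q_j^*$, observe that the draft takes a given value exactly when each $V_u$ lies in a given interval. So the weight of a block is a product of rational factors, each determined by two consecutive types. There are polynomially many types, and the sums are found by dynamic programming.

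\section{Lower bounds}

In this section $m\ge0$, so memoryless sources are included. ``Almost every'' refers to Lebesgue measure on the transition probabilities. Put $s=0^m$ and $p=p(0|s)$.

\begin{theorem}\label{lower}
Let a stream cipher with any rate and any finite key length $k$ be $\epsilon$-entropically secure for $\cM_m$.

(i) If it is lossless for $\cM_m$, then $k\ge2\log(1/\epsilon)-5$.

(ii) If $\epsilon\le1/500$, then for almost every $\mu\in\cM_m$
$$\limsup_{n\to\infty}\frac{\E e_n}{\sqrt n}\ge\frac{\sqrt{\mu(s)p(1-p)}}{1000(m+1)}\cdot\frac1\epsilon .$$

(iii) If $(224\epsilon)^2<\alpha\le1$, then for almost every $\mu\in\cM_m$ the probability that Bob's first $\lceil\alpha n\rceil$ letters are all correct at time $n$ does not tend to $1$.
\end{theorem}

By (iii), for small $\epsilon$ the errors cannot be traded for a delay of $o(n)$ steps. Both (ii) and (iii) come from the next lemma, which says that even Bob must learn the statistics about $1/\epsilon$ times less accurately than Alice.

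Fix the rows $p(\cdot|s')$, $s'\ne s$, and the ratios $p(a|s)/(1-p)$, $a\ne0$. This leaves a family $\mu_p$, $0<p<1$. Let $N_n$ be the number of occurrences of $s$ that are followed by a letter in $x_1\ldots x_n$, and let $f_n$ be the fraction of them followed by $0$. Put $v_n=\sqrt{p(1-p)/(n\mu_p(s))}$. Under $\mu_p$, almost surely $N_n/n\to\mu_p(s)$ and $f_n\to p$, and $(f_n-p)/v_n$ is asymptotically standard normal \cite{bi}.

\begin{lemma}\label{est}
For a cipher as in Theorem~\ref{lower}, let $\tilde p_n(C,K)$ be any function of $C_1\ldots C_n$ and $K$. Suppose that
$$\liminf_{n\to\infty}{\Pr}_{\mu_p}\{|\tilde p_n(C,K)-p|\le bv_n\}\ge3/4$$
for all $p$ in a set $J$ of positive measure $|J|$. Then $b+5\ge1/(32\epsilon)$.
\end{lemma}

\begin{proof}
Let $p$ be uniform on $(0,1)$. Eve, who knows $p$ and $C$, draws a key $K'$ from the conditional law of $K$ given $(p,C)$, using an independent random number $\zeta$. Then $(p,C,K')$ has the same law as $(p,C,K)$. Let $\psi(z)$ be $z/(b+5)$ truncated to $[-1,1]$, and put
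$$F_n=\sign(f_n-p),\qquad G_n=\psi\bigl((\tilde p_n(C,K')-p)/v_n\bigr).$$
For fixed $p$ the mean of $F_n$ tends to $0$, and $G_n$ is a randomised function of $C$. By Lemma~\ref{lk},
\begin{equation}\label{up}
\limsup_n\E[\mathbf 1_{p\in J}F_nG_n]\le4\epsilon|J| .
\end{equation}

Let $\mathcal F_n$ be the $\sigma$-field generated by $x_1\ldots x_n,K,R,\zeta$. Since $p=\lim f_n$, both $K'$ and $\mathbf 1_{p\in J}$ are almost surely equal to $\mathcal F_\infty$-measurable variables. They take finitely many values; this is where the finiteness of the key is used. By martingale convergence there are $\mathcal F_n$-measurable keys $K_n'$ and events $J_n$ such that $\Pr\{K'_n\ne K'\}\to0$ and $\Pr\{\mathbf 1_{J_n}\ne\mathbf 1_{p\in J}\}\to0$.

Put $\tilde v_n=\sqrt{f_n(1-f_n)/N_n}$, or $\tilde v_n=1$ when this is zero or undefined. Then $\tilde v_n/v_n\to1$ almost surely. Write
$$\frac{\tilde p_n(C,K_n')-p}{\tilde v_n}=W_n+S_n,\qquad W_n=\frac{f_n-p}{\tilde v_n},\qquad S_n=\frac{\tilde p_n(C,K'_n)-f_n}{\tilde v_n}.$$
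The shift $S_n$ is $\mathcal F_n$-measurable, because encryption is causal. The density of $p$ given $\mathcal F_n$ is proportional to
$$\mu_p(x_1\ldots x_m)\,p^{N_nf_n}(1-p)^{N_n(1-f_n)}.$$
This is the posterior of a Bernoulli parameter with a positive continuous prior density. By the Bernstein--von Mises theorem \cite[Ch.~10]{vdv}, the conditional law of $W_n$ given $\mathcal F_n$ tends to the standard normal law in $SD$, in probability.

Let $W$ be standard normal and independent of everything else. Since $\psi(tz)\to\psi(z)$ uniformly in $z$ as $t\to1$, we obtain
$$\E[\mathbf 1_{p\in J}F_nG_n]=\E[\mathbf 1_{J_n}\sign(W)\psi(W+S_n)]+o(1).$$
In the same way, the hypothesis (applied with $K'$ in place of $K$) and Fatou's lemma give
$$\Pr\{J_n,\ |W+S_n|\le b+1\}\ge\tfrac34|J|-o(1).$$
By the symmetry of $W$, we may replace $\sign(W)\psi(W+S_n)$ in the expectation by
$$\tfrac12\bigl(\psi(S_n+|W|)-\psi(S_n-|W|)\bigr)\ge0 .$$
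If $1/2\le|W|\le2$ and $|W+S_n|\le b+1$, then $|S_n|+|W|\le b+5$, and this quantity equals $|W|/(b+5)\ge1/(2(b+5))$. As $\Pr\{1/2\le|W|\le2\}>1/2$, these two conditions hold together with $J_n$ with probability at least $|J|/4-o(1)$. So the left side of (\ref{up}) is at least $|J|/(8(b+5))$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
(i) We use the usual argument with a random predicate. Fix $\mu$. Let $F(M)=\chi(x_1\ldots x_t)$, where $\chi$ assigns independent random signs to the words of length $t$. As the cipher is lossless, the law of $x_1\ldots x_t$ given $C$ has at most $2^k$ atoms. Khintchine's inequality \cite{sz}, $\E|\sum a_i\chi_i|\ge(\sum a_i^2/2)^{1/2}$, shows that the mean over $\chi$ of $|\E[F|C]|$ is at least $2^{-(k+1)/2}$. The mean over $\chi$ of $|\E F|$ is at most $(\sum_{w\in\Lambda^t}\mu(w)^2)^{1/2}$, which tends to $0$. Since $\lk(M;C)\ge\E|\E[F|C]-\E F|$, Lemma~\ref{lk} gives $4\epsilon\ge2^{-(k+1)/2}$.

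(ii) By Fubini's theorem it suffices to treat one family $\mu_p$. Let $\tilde p_n$ be the fraction $f_n$ computed from Bob's copy (zero if undefined). Each error changes each of the two counts by at most $m+1$, so $|\tilde p_n-f_n|\le2(m+1)e_n/N_n$. Put $a=1/(500\epsilon)$. If the inequality in (ii) fails for $\mu_p$, Markov's inequality gives
$$\limsup_n\Pr\{|\tilde p_n-f_n|>8av_n\}\le1/8 .$$
Also $\lim_n\Pr\{|f_n-p|>2v_n\}<1/8$. So if (ii) fails on a set of positive measure, Lemma~\ref{est} applies with $b=8a+2$. But $a\ge1$, and hence $b+5\le15a<1/(32\epsilon)$, a contradiction.

(iii) Compute $\tilde p_n$ from Bob's first $\lceil\alpha n\rceil$ letters. If they are correct with probability tending to $1$, then $(\tilde p_n-p)/v_n$ is asymptotically normal with mean $0$ and variance $1/\alpha$. If this happens on a set of positive measure, Lemma~\ref{est} with $b=2/\sqrt\alpha$ gives $7/\sqrt\alpha\ge1/(32\epsilon)$, that is, $\alpha\le(224\epsilon)^2$.
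\end{proof}

\section{Other families of sources}

If Bob is prepared to wait, the drafts can be omitted and the Markov property is not needed. We say that a family $\mathcal P$ of stationary sources has \emph{uniformly convergent frequencies} if $\sup_{\mu\in\mathcal P}\E|f_n(w)-\mu(w)|\to0$ for every word $w$, where $f_n(w)$ is the frequency of $w$ in $x_1\ldots x_n$. Examples are all sources with a given mixing rate, and all hidden Markov sources whose hidden transition probabilities are at least a given $\delta>0$.

\begin{theorem}\label{general}
For any family with uniformly convergent frequencies and any $0<\epsilon<1$, there is a lossless $\epsilon$-entropically secure stream cipher with a key of $\lceil2\log(1/\epsilon)\rceil+4$ bits.
\end{theorem}

\begin{proof}
Let $\eta=\epsilon^2/1000$ and $z_t=\eta2^{-t-1}|\Lambda|^{-t}$. Choose $n_t\ge t$ so that
$$\sum_{w\in\Lambda^t}\E|f_{n_t}(w)-\mu(w)|\le\eta2^{-t}z_t$$
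for all $\mu$ in the family. Alice draws $\zeta$ uniformly from $(0,1)$ and forms the hints $H_t(w)=\lceil f_{n_t}(w)/z_t+\zeta\rceil$, $w\in\Lambda^t$. Let $\hat\mu_t$ be the law on $\Lambda^t$ proportional to $H_t$. She encodes $x_t$ according to $\hat\mu_t(\cdot|x_1\ldots x_{t-1})$, with so many bits that the distance in Section~3.1 is at most $\eta2^{-t}$. The hint and the codeword are written on two tracks, in fixed slots after time $n_t$. The hints are sent in the clear. The track $U$ of codewords and random filling bits is sent as $\Gamma(U,K)$. This cipher is lossless.

Define $H^*$ by replacing $f_{n_t}(w)$ with $\mu(w)$. Then $\Pr\{H\ne H^*\}\le\eta$, and $H^*$ is independent of $M$. Suppose that $H^*$ is used. By (S3), $\hat\mu_t$ is within $2z_t|\Lambda|^t=\eta2^{-t}$ of the law of $x_1\ldots x_t$. By (S1) and (S2), $U$ is within $3\eta$ of uniform given $H^*$. Part 3 of the proof of Theorem~\ref{main} gives $\lk(M;C)\le\sqrt{\epsilon^2/2+12\eta}$. Returning to $H$ adds at most $6\eta$, and the sum is less than $\epsilon$.
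\end{proof}

The last theorem explains the restrictions in Theorem~\ref{main}. Its first part says that indistinguishability, which is proved in \cite{r22} for finite messages, cannot be obtained here.

\begin{theorem}\label{imposs}
(i) Let a stream cipher with a finite key be lossless for infinitely many memoryless sources $\rho_p$ with distinct probabilities $p$ of the letter $0$. Then there are no law $G$ and no $\beta<1$ such that the law of $C$ is within $\beta$ of $G$ under every $\rho_p$.

(ii) Let $\epsilon<1/4$. No stream cipher with a finite key is lossless and $\epsilon$-entropically secure for $\bigcup_m\cM_m$. If $|\Lambda|\ge3$, the same is true for the family of all stationary ergodic chains with memory $1$.
\end{theorem}

\begin{proof}
(i) Let $\mathcal C_p$ be the set of ciphertexts that some key decrypts, in the limit, to a sequence in which $0$ has frequency $p$. It has probability $1$ under $\rho_p$, so $G(\mathcal C_p)\ge1-\beta$. But a ciphertext belongs to at most $2^k$ of these sets, so $\sum_pG(\mathcal C_p)\le2^k$, a contradiction.

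(ii) In each case we find memoryless members $\rho_*$ and $\rho_p$ (for infinitely many $p$) such that the finite-dimensional laws of the mixture $(\rho_p+\rho_*)/2$ are limits of those of members of the family.

In the first case take positive memoryless sources with distinct probabilities of $0$. The stationary chain of memory $n$ with the same $(n+1)$-letter law as the mixture belongs to $\cM_n$.

In the second case let $\rho_*$ always produce the letter $2$, and let $\rho_p$ have support $\Lambda\setminus\{2\}$. Consider the chain that, with probability $z$, draws its next letter from the one-letter law of the mixture. Otherwise it repeats the current letter if this is $2$, and draws from $\rho_p$ if it is not. The stationary version of this chain is ergodic and tends to the mixture as $z\to0$.

By Lemma~\ref{lk} and continuity, under the mixture $|\Cov(F,G)|\le4\epsilon$ for all $F(x_1\ldots x_n)$ and $G(C_1\ldots C_l)$ bounded by $1$. Let $F=\pm1$ guess the component from the frequency of $0$, and let $n\to\infty$. We obtain $\frac12|\E_{\rho_p}G-\E_{\rho_*}G|\le4\epsilon$. Since $l$ and $G$ are arbitrary, the laws of $C$ under $\rho_p$ and $\rho_*$ are within $4\epsilon<1$. This contradicts (i).
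\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lk}}

The first claim uses random signs, as in \cite{le}. Let $\hat A$ be an independent copy of $A(C)$, and let $\chi$ assign independent random signs to the words of $\{0,1\}^*$. The mean over $\chi$ of $\Cov(\chi(f(M)),\chi(A(C)))$ equals $\Pr\{A(C)=f(M)\}-\Pr\{\hat A=f(M)\}$.

For the second claim, by bilinearity it suffices to consider $F,G$ with values $\pm1$. Take $A=G$. Constant functions $f$ show that $|\Pr\{G=z\}-\Pr\{\hat A=z\}|\le\epsilon$ for $z=\pm1$. Then $f=F$ gives
$$\tfrac12|\Cov(F,G)|=\Bigl|\Pr\{F=G\}-\sum_{z=\pm1}\Pr\{F=z\}\Pr\{G=z\}\Bigr|\le2\epsilon .$$

\subsection{Proof of Lemma~\ref{mix}}

Whatever the past, the next $m$ letters take each value with probability at least $\delta^m$. Hence two copies of the chain can be coupled so that in each group of $m$ letters they merge, forever, with probability at least $\delta^m$. This gives the first part of (a). The density in the second part is at most $1/\mu(x_{t+1}\ldots x_{t+m})\le\delta^{-m}$.

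For (b), reveal the words $x_u\ldots x_{u+m}$, $u=1,\dots,n$, one by one. By the same coupling, each step changes the conditional mean of $N(w)$ by at most $1+m\delta^{-m}\le\kappa$. So the variance of $N(w)$ is at most $\kappa^2n$, and the tail bound is Azuma's inequality.

\subsection{Proof of (B)}

Regard the word as a walk $s_0,s_1,\dots,s_u$ whose $v$-th edge is labelled $x_vs_v$. At each vertex, list the incoming edges in order of time. At a visited vertex other than $s_0$ the first edge is new, and all remaining edges are old. The lists determine the walk: go backwards from $s_u$, always using the last unused edge in the list of the current vertex.

Now reorder the old edges in each list arbitrarily and follow the same rule. When we stand at a vertex $s$, the number of unused incoming edges minus the number of unused outgoing edges at a vertex $s'$ is $\mathbf 1_{s'=s}-\mathbf 1_{s'=s_0}$. So we can get stuck only at $s_0$, and then the unused edges are balanced at every vertex.

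Suppose that some vertex still has an unused incoming edge. It is not $s_0$, and its new edge is unused. By balance, the tail of that edge also has an unused incoming edge. This tail was first visited earlier in the original walk. Repeating the argument we reach $s_0$, a contradiction. So all edges are used, and we obtain a word of the same type with the prescribed lists.

\end{document}
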